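# SUBSET SELECTION IN NONSTATIONARY AUTOREGRESSIONS: CRITICAL PENALTIES AND THE ARITHMETIC OF THE UNIT ROOTS

Claude

*Autonomous unpublished manuscript*

An information criterion is minimized over all subsets of $P=T^{\gamma+o(1)}$ lags, $0<\gamma<1$, for a fixed autoregression with arbitrary roots and i.i.d. errors having all moments. If the roots on the unit circle are roots of unity, of largest multiplicity $d\ge0$, the critical penalty per lag for weak consistency is $2(d+1)^{-1}\log P$. If they form a simple pair $e^{\pm i\theta}$ with $\theta/\pi$ irrational, it is $(2\mu-2)(2\mu-1)^{-1}\log P$, where $\mu$ is the irrationality exponent of $\theta/\pi$. Bounds valid for all root configurations show that BIC is weakly consistent for every $\gamma<1$ if and only if there is a unit root. The same thresholds govern strong consistency under a rank condition on the explosive roots. If this condition fails and the errors are normal, BIC is not strongly consistent.

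*AMS subject classifications.* Primary 62M10; secondary 62F12, 41A15, 11J82.

*Key words and phrases.* Subset autoregression, information criteria, unit roots, explosive roots, free-knot splines, irrationality exponent.

## 1. Introduction

The consistency of information criteria for the order of an autoregression, given a fixed upper bound, depends little on the characteristic roots. Hannan and Quinn (1979) treated the stationary case. Paulsen (1984) and Tsay (1984) proved weak consistency in the presence of unit roots. Pötscher (1989) gave ranges of strongly consistent penalties for nonexplosive and for purely explosive processes. Strong consistency of BIC was obtained by Wei (1992) in the nonexplosive case, and by Nielsen (2006) for arbitrary roots and errors with more than four moments.

Less is known when the lags themselves are selected. Wang and An (1984) showed that BIC eventually retains all relevant lags. Pötscher (1989, Section 3, Remark 3) noted that his nonexplosive results extend to subsets of a fixed list of lags, while his explosive results need not extend in full. Lasso methods have been studied by Nardi and Rinaldo (2011) for stationary processes with a growing list, and by Kock (2016) for a fixed list and a possible root at one. The closest work is that of Huang, Ing and Tsay (2025). They allow general unit roots, many exogenous regressors and conditional heteroscedasticity. By thresholding least squares estimates they recover the relevant lags among $o(T^{1/2})$ candidates with probability tending to one. None of these papers determines the critical penalty for a search over all subsets of a growing list.

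For a regression with $P$ weakly correlated candidates this penalty is $2\log P$ per regressor, so that BIC breaks down at $P=T^{1/2}$; see Foster and George (1994) and Chen and Chen (2008). We ask whether nonstationarity changes this value, and through which features of the roots.

It turns out that unit roots lower it. Roots of unity of largest multiplicity $d$ divide it by $d+1$. For a simple cycle of irrational frequency it depends on how well the frequency can be approximated by rationals. Any unit root makes the unmodified BIC weakly consistent over all $2^P$ subsets, for $P=T^\gamma$ and every $\gamma<1$. Explosive roots leave these thresholds for weak consistency unchanged, but they can destroy strong consistency in a way that does not occur in order estimation. Throughout, the true model is fixed and the errors are i.i.d. with all moments finite. For some configurations of repeated or multiple irrational frequencies we obtain only bounds.

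Section 2 relates subsets of lags to splines with free knots and estimates the size of the resulting classes. Section 3 gives the consistency results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Subsets of lags and splines

Consider the process

$$y_t=\beta_1y_{t-1}+\cdots+\beta_py_{t-p}+u_t,\qquad t\ge1,\tag{2.1}$$

where $p\ge1$ and $\beta_p\neq0$. Factor its characteristic polynomial as

$$\phi(z)=1-\sum_{j=1}^p\beta_jz^j=a(z)b(z),\qquad a(z)=\prod_{\omega\in\Omega}(1-\omega z)^{d_\omega}.$$

Here the elements of $\Omega$ are distinct and of modulus one, and $b$ has no zero on the unit circle. Three characteristics of $a$ will be used:

- $d=\max d_\omega$, with $d=0$ if $\Omega$ is empty;
- $w$, the least number of nonzero coefficients of a nonzero real polynomial divisible by $a$;
- for $d\ge1$, the supremum $\lambda\in(0,\infty]$ of those $\nu$ for which $\max_{\omega}|\omega^q-1|\le q^{-\nu}$ holds for infinitely many positive integers $q$.

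Thus $\lambda=\infty$ if $\Omega$ consists of roots of unity. Put $\kappa^-=\kappa^+=2$ if $d=0$. For $d\ge1$ put

$$\kappa^-=\max\Big\{\frac2w,\ \frac2{d+1}\cdot\frac{2\lambda}{2\lambda+2d-1}\Big\},\qquad
\kappa^+=\begin{cases}\max\Big\{\dfrac23,\ \dfrac{2\lambda}{2\lambda+1}\Big\},&d=1,\\[2mm] \dfrac2{d+1},&d\ge2.\end{cases}\tag{2.2}$$

Fractions are interpreted as limits when a parameter is infinite.

Let $B$ be the backward shift. For $N\ge p$ we regard $h\in\mathbb R^N$ as a sequence on $\mathbb Z$ that vanishes outside $\{1,\dots,N\}$. The moving average $\sum h_ju_{t-j}$ equals $\sum g_jy_{t-j}$ with $g=\phi(B)h$. A subset model can therefore reproduce it if it contains the support of $\phi(B)h$.

**DEFINITION 2.1.** For $J\subseteq\{p+1,\dots,N\}$, let $V(J)$ be the space of all $h\in\mathbb R^N$ for which $\phi(B)h$ vanishes outside
$$J\cup\{1,\dots,p\}\cup\{N+1,\dots,N+p\}.$$
Let $S_m$ be the set of unit vectors in the union of the spaces $V(J)$ with $|J|\le m$.

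The elements of $V(J)$ are discrete exponential splines with knots $J$, and $\dim V(J)\le|J|+p$. The first lemma says that a spline cannot concentrate where it has few knots. The letter $C$ without an argument denotes a positive constant that may change from line to line.

**LEMMA 2.1.** *Let $d\ge1$. Let $k$ be a real sequence, $x\in\mathbb Z$, $L>0$ and $W=\{j:|j-x|<L\}$. Let $K$ be the set of points of $W$ at which $a(B)k$ is nonzero.*

(a) *If $|K|\le d$, then $k(x)^2\le CL^{-1}\sum_{j\in W}k(j)^2$.*

(b) *If $d=1$, $\nu>\lambda$ and $K$ is contained in a set of two integers at distance $q$, then $k(x)^2\le Cq^{2\nu}L^{-1}\sum_{j\in W}k(j)^2$.*

*The constants depend only on $\phi$ and $\nu$.*

The next two lemmas bound the number of essentially different moving averages that additional lags make available.

**LEMMA 2.2.** *For $\kappa>\kappa^+$ and $\delta>0$ there is a constant $C$ such that, for all $N\ge p$ and $m\ge1$, the set $S_m$ contains a $\delta$-net with at most $(CN^{\kappa/2})^m$ points.*

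**LEMMA 2.3.** *Let $0<\kappa<\kappa^-$, and let $N=N(T)$ satisfy $\log N/\log T\to\gamma\in(0,1)$. There are a fixed integer $m\ge1$ and a subsequence of $T$ along which $S_m$ contains vectors $h_1,\dots,h_L$ with*
$$N^{\kappa m/2}\le L\le N,\qquad \max_{i\ne j}|h_i'h_j|\to0.$$
*If $\kappa<2/w$, this holds along the whole sequence.*

**REMARK 1.** For $\phi(z)=1-z$ the splines are step functions, and our problem resembles the choice of the number of change points by BIC studied by Yao (1988). For $\phi(z)=(1-z)^d$ they are polynomial splines. Shen, Han and Han (2020) showed that the minimax risk for maximally smooth splines of degree $d-1$ changes from order $\log\log N$ to order $\log N$ when $d+1$ inner knots become available, because a localized spline can then be formed. The same mechanism gives the factor $d+1$ in (2.2). Here we need the sharp exponent, uniformly in the number of knots, and we must allow oscillating components.

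## 3. Subset autoregressions

*From now on the errors in (2.1) are i.i.d. and independent of the starting values, with mean zero, variance $\sigma^2>0$ and all moments finite.* The true set of lags is $M_0=\{j:\beta_j\ne0\}$.

For $M\subseteq\{1,\dots,P\}$, let $\hat\sigma^2_T(M)$ be the mean squared residual from the least squares regression of $y_t$ on $(y_{t-j})_{j\in M}$ over $P<t\le T$. Let $\hat M_T$ minimize

$$\log\hat\sigma_T^2(M)+|M|\,C(T)/T\tag{3.1}$$

over all these subsets, with no restriction on their size. The sequences $P=P(T)\ge2p$ and $C(T)\ge0$ are nonrandom and satisfy

$$\frac{\log P}{\log T}\to\gamma\in[0,1),\qquad \frac{C(T)}{\log T}\to c\in[0,\infty],\qquad \frac{C(T)}T\to0.$$

BIC corresponds to $C(T)=\log T$. We call $\hat M_T$ weakly consistent if $\Pr(\hat M_T=M_0)\to1$, and strongly consistent if $\hat M_T=M_0$ eventually, that is, almost surely for all large $T$.

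Write $\phi=\phi_1\phi_2$, where $\phi_2$ collects the zeros inside the unit circle (the explosive roots), $\phi_i(0)=1$ and $p_i=\deg\phi_i$. We shall use the condition

**(S)** the monomials $z^j$, $j\in M_0$, span the real polynomials modulo $\phi_2$.

If the zeros $\zeta_i$ of $\phi_2$ are simple, (S) says that the matrix $(\zeta_i^j)_{i\le p_2,\,j\in M_0}$ has rank $p_2$. It holds if $p_2\le1$, or if $M_0$ contains $p_2$ consecutive lags. It fails if $|M_0|<p_2$.

**THEOREM 3.1.** *If $c>\gamma\kappa^+$, then $\hat M_T$ is weakly consistent. If in addition* (S) *holds, it is strongly consistent.*

**THEOREM 3.2.** *If $c<\gamma\kappa^-$, then $\liminf_{T\to\infty}\Pr(\hat M_T=M_0)=0$. If $c<2\gamma/w$, then $\Pr(\hat M_T=M_0)\to0$.*

The two bounds agree if $d=0$, if $\lambda=\infty$, or if $d=1$ and $\lambda\ge1$.

Recall that the irrationality exponent $\mu$ of an irrational number $x$ is the supremum of those $s$ for which $|x-j/q|<q^{-s}$ has infinitely many rational solutions. Always $\mu\ge2$. Suppose that $\Omega$ consists of $e^{\pm i\theta}$ and possibly some roots of unity, and that $\theta/\pi$ is irrational with exponent $\mu$. Replacing $q$ by a fixed multiple shows that $\lambda=\mu-1\ge1$. This gives the following exact result.

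**COROLLARY 3.3.** *Let $\gamma>0$ and $C(T)/\log P\to s$. In each case below, $\hat M_T$ is weakly consistent if $s>\kappa$ and is not weakly consistent if $s<\kappa$, whatever the stable and explosive roots. Under* (S) *the same statement holds for strong consistency.*

| Roots on the unit circle | $\kappa$ |
|---|---|
| None | $2$ |
| Roots of unity, of largest multiplicity $d$ | $2/(d+1)$ |
| A simple pair $e^{\pm i\theta}$ with $\theta/\pi$ irrational of exponent $\mu$, and possibly simple roots of unity | $(2\mu-2)/(2\mu-1)$ |

The table covers all autoregressions with ordinary or seasonal differencing and no other unit roots. It also covers every autoregression of order at most three.

**REMARK 2.** We have $\kappa^+\le1$ whenever $d\ge1$. Hence any unit root makes BIC weakly consistent for every $\gamma<1$, and strongly consistent under (S). Without a unit root, BIC is weakly consistent for $\gamma<1/2$, while for $\gamma>1/2$ it selects $M_0$ with probability tending to zero.

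Condition (S) cannot be dropped from Theorem 3.1. The next theorem includes the case of fixed $P$.

**THEOREM 3.4.** *Suppose that* (S) *fails.*

(a) *Let the errors be normal. If $c<2$, then almost surely $\hat M_T\ne M_0$ infinitely often. If $c>2+\gamma\kappa^+$, then $\hat M_T$ is strongly consistent.*

(b) *Let $E\exp(su_1^2)=\infty$ for all $s>0$. If $c<\infty$, then almost surely $\hat M_T\neq M_0$ infinitely often.*

**REMARK 3.** Take $y_t=\beta y_{t-2}+u_t$ with $|\beta|>1$, normal errors and $P=4$. By Nielsen (2006), BIC is strongly consistent for the order. By Theorem 3.4 it is not strongly consistent for the set of lags, and the critical penalty is $2\log T$. The redundant lag $y_{t-1}$ supplies a second explosive direction, which can be fitted to a large error at the end of the sample.

**EXAMPLE.** Let $y_t=2\cos\theta\,y_{t-1}-y_{t-2}+u_t$ with $0<\theta<\pi$, and let $\gamma>0$. Three adjacent lags reproduce a single past error. The best of about $P$ such errors gains $2\log P$ in $T$ times the criterion, which accounts for the value $2/3$.

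If $q\theta$ is very close to a multiple of $2\pi$, then $y_{t-j}-y_{t-j-q}$ is close to a moving average of length $q$. There are about $P/q$ nearly orthogonal averages of this kind, and each costs only two lags. This accounts for the dependence on $\mu$.

We use the classical facts on $\mu$ collected in Bugeaud (2004). For almost every $\theta$, and by Roth's theorem whenever $\theta/\pi$ is an algebraic irrational, $\mu=2$ and so $\kappa=2/3$. If $\theta/\pi$ is rational or a Liouville number, then $\kappa=1$. All intermediate values occur.

By the Jarník–Besicovitch theorem, the sets $\{\mu\ge\mu_0\}$ and $\{\mu>\mu_0\}$ have Hausdorff dimension $2/\mu_0$ for $\mu_0>2$. So for $2/3<s<1$, the frequencies at which the penalty $s\log P$ is not weakly consistent form a set of Hausdorff dimension
$$4(1-s)/(2-s).$$

## 4. Complementary remarks

Pötscher (1989) also considers the criterion $\hat\sigma_T^2(M)+|M|C(T)/T$. All results of Section 3 hold for it, by the same proofs, with $C(T)/\sigma^2$ in place of $C(T)$. His errors are martingale differences with slightly more than two conditional moments. Our assumptions on the errors are stronger, and we make no claim under his.

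We have not treated the boundary case $s=\kappa$ of Corollary 3.3, or $\gamma=1$. Nor have we determined the critical constant in general when $d\ge2$ and $\lambda<\infty$, or when $d=1$ and $\lambda<1$. In these cases Theorems 3.1 and 3.2 only place it between $\kappa^-$ and $\kappa^+$. The conclusions on BIC in Remark 2 do not depend on closing this gap.

## APPENDIX

**PROOF OF LEMMA 2.1.** The assertions are trivial for bounded $L$, so let $L>8p$. Take $x=0$, and put $g=a(B)k$ and $\bar k=(L^{-1}\sum_Wk(j)^2)^{1/2}$.

For $\omega\in\Omega$ and $s=d_\omega$ define
$$a_\omega(z)=a(z)/(1-\omega z)^s,\qquad k_\omega(j)=\omega^{-j}(a_\omega(B)k)(j).$$
Then $((1-B)^sk_\omega)(j)=\omega^{-j}g(j)$. By the Cauchy–Schwarz inequality, $\sum_{|j|\le L/2+p}|k_\omega(j)|\le CL\bar k$.

Let $\nabla f(j)=f(j)-f(j+1)$. Let $\chi(j)=\chi_0(j/L)$, where $\chi_0$ is a fixed real smooth function equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Put $G_j=\chi(j)g(j)$. Suppose that

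$$|\nabla^if(j)|\le CL^{s-1-i}\qquad(|j|\le L,\ 0\le i<s).\tag{A.1}$$

Summation by parts, the Leibniz rule and $|\nabla^i\chi|\le CL^{-i}$ give

$$\sum_{j\in K}G_j\omega^{-j}f(j)=\sum_jk_\omega(j)\nabla^s(\chi f)(j)=\sum_jk_\omega(j)\chi(j+s)\nabla^sf(j)+O(\bar k).\tag{A.2}$$

(a) First choose $\omega$ with $s=d$. For $j\in K$ take $f(y)=\prod_{i\in K\setminus\{j\}}(y-i)$. This polynomial has degree less than $d$, so (A.2) yields

$$|G_j|\prod_{i\in K\setminus\{j\}}|j-i|\le C\bar k.\tag{A.3}$$

Now let $\omega$ be arbitrary and $-p\le x_0\le0$. Put $F(j)=\binom{x_0-j+s-1}{s-1}$ for $j\le x_0$ and $F(j)=0$ otherwise. Then $F$ satisfies (A.1), and $\nabla^sF$ is the indicator of $x_0$. Choose $K'\subseteq K$ with $\min(s,|K|)$ elements. Let $H$ be the polynomial of degree less than $|K'|$ that interpolates $F$ on $K'$, with $H=0$ if $K$ is empty.

A divided difference of order $i$ at distinct integers is a convex combination of divided differences at $i+1$ consecutive integers in their convex hull; see de Boor (2005). The latter are values of $(-1)^i\nabla^iF/i!$. Newton's interpolation formula therefore shows that $H$ satisfies (A.1). Its remainder term gives, for $j\in K\setminus K'$,
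$$|F(j)-H(j)|\le\prod_{i\in K'}|j-i|\le\prod_{i\in K\setminus\{j\}}|j-i|.$$

Apply (A.2) to $f=F-H$. The left side is $O(\bar k)$ by (A.3), and the right side is $k_\omega(x_0)+O(\bar k)$. Hence $|k_\omega(x_0)|\le C\bar k$.

The partial fraction expansion of $1/a$ gives $1=\sum_\omega A_\omega a_\omega$ with polynomials $A_\omega$ of degree less than $d_\omega$. So $k(0)$ is a fixed linear combination of the numbers $k_\omega(x_0)$, and (a) follows.

(b) By (a) we may assume $K=\{j,j+q\}$. Taking $f=1$ in (A.2) gives $|G_j\omega^q+G_{j+q}|\le C\bar k$ for every $\omega$. Since $G_j$ and $G_{j+q}$ are real,
$$(|G_j|+|G_{j+q}|)\,|\operatorname{Im}\omega^q|\le C\bar k.$$
As $\lambda$ is finite, $\max_\omega|\omega^{2q}-1|$ never vanishes. As $\nu>\lambda$, it is at least $C^{-1}q^{-\nu}$ for all $q$. Since $2|\operatorname{Im}\omega^q|=|\omega^{2q}-1|$, we obtain $|G_j|+|G_{j+q}|\le Cq^\nu\bar k$. Now take $f=F$ in (A.2) and conclude as before. □

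**PROOF OF LEMMA 2.2.** It suffices to cover $S_m$ by balls of an arbitrarily small fixed radius, since the centers can then be moved into $S_m$. If $d=0$, cover the unit spheres of the at most $(N+1)^m$ spaces $V(J)$ separately.

Let $d\ge1$. The operator $b(B)$ is bounded and boundedly invertible on $\ell^2(\mathbb Z)$. Passing to $k=b(B)h$, we need only cover the sequences $k$ with $\|k\|\le1$ for which $a(B)k$ is supported in a set $K=J\cup D$ with $|J|\le m$, where
$$D=\{-2,\dots,p\}\cup\{N+1,\dots,N+p+3\}.$$
We call the points of $K$ knots. Note that $|K|\le Cm$.

*Step 1: the accuracy needed at a knot.* Let $\rho_i(j)$ be the distance from the knot $j$ to its $i$th nearest other knot. We distinguish two cases.

- Case I: $d\ge2$ or $\lambda=\infty$. Put $\rho(j)=r(j)=\rho_d(j)$ and $\kappa_0=2/(d+1)$.
- Case II: $d=1$ and $\lambda<\infty$. Choose $\nu>\max(\lambda,1)$ so that $\tau=1/(2\nu+1)$ satisfies $1-\tau<\kappa$. Put $\rho(j)=\rho_2(j)$, $r(j)=\max\{\rho_1(j),\rho_2(j)^\tau\}$ and $\kappa_0=1-\tau$.

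In both cases $\kappa_0<\kappa$. The window $W_j=\{i:|i-j|<\rho(j)\}$ contains at most $\max(d,2)$ knots. Each integer therefore lies in at most $2\max(d,2)$ windows: among those centered on one side of it, the window with the farthest center contains all the other centers.

Lemma 2.1 gives

$$k(x)^2\le Cr(j)^{-1}\sum_{i\in W_j}k(i)^2\qquad\text{for }|x-j|\le r(j)/2.\tag{A.4}$$

Indeed, in Case I, and in Case II when $r(j)=\rho_1(j)$, use part (a) with $L=r(j)/2$. Otherwise use part (b) with $L=\rho_2(j)/2$, noting that $\rho_1^{2\nu}/\rho_2\le\rho_2^{2\nu\tau-1}=\rho_2^{-\tau}$.

Fix $0<\eta<1/2$. Let the cell $I_j$ be the dyadic interval of integers that contains $j$ and whose length is the largest power of two not exceeding $\max\{1,\eta r(j)\}$. Set $k$ to zero on all cells of length greater than one, and call the result $\tilde k$. By (A.4) and the bounded overlap of the windows, $\|k-\tilde k\|^2\le C\eta$.

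On each interval complementary to the cells, $k$ solves $a(B)k=0$. So, given the cells, $\tilde k$ lies in the unit ball of a space of dimension at most $Cm$. Choose $\eta$ small, and from now on allow constants to depend on it. It remains to show that there are at most $(CN^{\kappa/2})^m$ families of cells.

*Step 2: types.* Two knot sets have the same type if they have the same cardinality and their corresponding successive gaps have the same value of $\lfloor\log_2(\cdot)\rfloor$. There are at most $(C\log 2N)^{Cm}$ types. Since $\kappa_0<\kappa$, it suffices to bound the number of families of cells of one type by $C^mN^{\kappa_0m/2}$.

Within a type we identify knots by their rank. All mutual distances, and hence all $r(j)$ and all cell lengths, vary only by a bounded factor. Fix one knot set of the type, and compute all quantities and choices below from it. The number of possibilities for $I_j$ is at most $C$ if $j\in D$, and at most $CN/r(j)$ in general. Once $I_{j'}$ is known, it is at most

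$$C\Big(1+\frac{|j-j'|+r(j')}{r(j)}\Big).\tag{A.5}$$

*Step 3: counting in Case I.* Go through the knots in order of increasing $r(j)$. Call $j$ a center if $[j-r(j),j+r(j)]$ is disjoint from the corresponding intervals of the earlier centers.

Every other knot $j$ has a center $j'$ with $r(j')\le r(j)$ and $|j-j'|\le2r(j)$, so it contributes a factor $C$ by (A.5). A center whose interval meets $D$ also contributes a factor $C$. Each remaining center has at least $d+1$ points of $J$ in its interval. There are thus at most $m/(d+1)$ of them, and each contributes at most $CN$. This gives the required bound.

*Step 4: counting in Case II.* Draw an arrow from each knot to its nearest neighbor, taking the left one in a tie. The connected components, which we call clusters, are runs of at least two successive knots. In each cluster all arrows lead to a unique pair of knots that point to each other.

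If $j$ points to $j'$, then $|j-j'|\le r(j)$, $\rho_1(j')\le\rho_1(j)$ and $\rho_2(j')\le2\rho_2(j)$. So (A.5) is bounded. Hence the cell of either member of the pair determines the cells of the cluster up to a factor $C$ per knot. We count the possibilities for this one cell.

If the cluster meets $D$, the arrows from a point of $D$ to the pair all have length one. The type then determines the position of the pair. All other clusters lie in $J$.

A cluster of $l\ge3$ knots has at most $CN\le CN^{l(1-\tau)/2}$ possibilities, because $\tau\le1/3$.

Consider a cluster of two knots in $J$. Let $\Delta$ be its distance from the rest of $K$, attained between its member $j$ and an outside knot $j'$. Then $\rho_2(j)=\Delta$, so $r(j)\ge\Delta^\tau$. Also $r(j')\le\rho_2(j')\le2\Delta$. Once the cluster of $j'$ has been counted, (A.5) leaves at most $C\Delta^{1-\tau}\le CN^{1-\tau}$ possibilities.

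These references go to adjacent clusters. They are circular only when two adjacent two-point clusters refer to each other, with the same $\Delta$. Such a couple has at most
$$CN\Delta^{-\tau}\cdot\Delta^{1-\tau}\le CN^{2(1-\tau)}$$
possibilities.

In every case the cost is at most $CN^{(1-\tau)/2}$ per point of $J$, as required. □

**PROOF OF LEMMA 2.3.** Let $g$ be a real polynomial with $m$ nonzero coefficients. Let $k$ be the sequence of power series coefficients of $g/a$, and put $f=b(B)^{-1}k$. Here $b(B)^{-1}$ is convolution with the Laurent coefficients of $1/b$ on the unit circle, which decay exponentially. Then $\phi(B)f$ is the coefficient sequence of $g$. So the restriction of any translate $f(\cdot-j)$ to $\{1,\dots,N\}$ is a multiple of an element of $S_m$.

Suppose first that $\kappa<2/w$. Take $g$ divisible by $a$ with $m=w$. Then $f$ is a fixed nonzero element of $\ell^2(\mathbb Z)$. Use the translates by those multiples of $\lceil\log N\rceil$ that lie in $[N/3,2N/3]$. There are $N^{1+o(1)}$ of them. Their truncation errors and mutual inner products tend to zero uniformly.

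Otherwise $d\ge1$, and we can choose $0<\nu'<\nu<\lambda$ with
$$\frac{\kappa(d+1)}2<\frac{2\nu'}{2\nu'+2d-1}=1-\frac1\vartheta,\qquad\text{where }\vartheta=1+\frac{2\nu'}{2d-1}.$$
Let $q\to\infty$ through integers with $\max_\omega|\omega^q-1|\le q^{-\nu}$. Take $T=\lfloor q^{\vartheta/\gamma}\rfloor$, so that $N=q^{\vartheta+o(1)}$. Take $g(z)=(1-z^q)^d$ and $m=d+1$.

The $i$th coefficient of $1/a$ is $\sum_\omega\omega^i\pi_\omega(i)$, where $\pi_\omega$ is a polynomial of exact degree $d_\omega-1$. It equals $k(i)$ for $0\le i<q$. Cross terms between different frequencies are of lower order, so $\sum_{i<q}k(i)^2\ge C^{-1}q^{2d-1}$.

For $i\ge dq$,
$$k(i)=\sum_\omega\omega^i\Big(\big[(1-B^q)+(1-\omega^{-q})B^q\big]^d\pi_\omega\Big)(i).$$
Since $(1-B^q)^d\pi_\omega=0$, this gives $|k(i)|\le Cq^{-\nu}i^{d-1}$.

Let $k^\circ$ be the restriction of $k$ to $[0,dq)$, and put $f^\circ=b(B)^{-1}k^\circ$. Then $\|f^\circ\|\ge C^{-1}\|k^\circ\|\ge C^{-1}q^{d-1/2}$, and the part of $f^\circ$ outside $[-q,(d+1)q]$ has norm $o(\|f^\circ\|)$. The norm of $f-f^\circ$ on $[-N,N]$ is at most
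$$Cq^{-\nu}N^{d-1/2}=q^{d-1/2+\nu'-\nu+o(1)}=o(\|f^\circ\|).$$
Hence the normalized restrictions of the translates by multiples of $(d+3)q$ in $[N/3,2N/3]$ are asymptotically orthogonal. Their number is $N^{1-1/\vartheta+o(1)}$. □

The remaining proofs use Lemmas A.1–A.5, given at the end, and the following conventions.

We take $\sigma=1$ and condition on the starting values and on $u_1,\dots,u_p$. The criterion involves only $y_t$ with $t\ge1$. We may therefore put $y_t=0$ for $t\le0$ and redefine $u_t=\phi(B)y_t$ for $t\le p$. Then $\phi(B)y_t=u_t$ for all $t$, the numbers $u_1,\dots,u_p$ are constants, and $u_t=0$ for $t\le0$. Let $\mathscr F_t$ be generated by the errors up to time $t$.

Put $n_k=\lfloor\exp\sqrt k\rfloor$. For $n_{k-1}<T\le n_k$, let $n=n_k$ and let $N$ be the largest value of $P(T)$ in this block. Then $T/n\to1$, $\log N/\log n\to\gamma$, and $\sum_kn_k^{-\varepsilon}<\infty$ for every $\varepsilon>0$. Fix $\varepsilon_0>0$ such that $N\le n^{1-8\varepsilon_0}$ for large $n$. In the proof of Theorem 3.2 and in Lemma A.5 we instead take $n=T$ and $N=P-p$.

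An event is *overwhelming* if its complement has probability $O(n^{-s})$ for every $s$. We write $\xi\prec x$ if, for each $\eta>0$, the event $|\xi|\le n^\eta x$ is overwhelming, uniformly in all other indices. This follows if every $L^s$ norm of $\xi$ is $O(x)$, and it is preserved under maxima over polynomially many indices. Matrix norms are operator norms.

Put $x_t=\phi_2(B)y_t$ and $e_t=\phi_1(B)y_t$, and define
$$U_t=(u_{t-1},\dots,u_{t-N})',\quad X_t=(x_{t-N-1},\dots,x_{t-N-p_1})',\quad Y_t=(e_{t-1},\dots,e_{t-p_2})'.$$
Identify a vector $h$ with the polynomial $\sum_{j\ge1}h_jz^j$. Every $g\in\mathbb R^{N+p}$ has a unique representation with $h\in\mathbb R^N$ and $r_i\in\mathbb R^{p_i}$ of the form

$$g=\phi h+z^N\phi_2r_1+\phi_1r_2,\qquad\text{so that}\qquad g(B)y_t=h'U_t+r_1'X_t+r_2'Y_t.\tag{A.6}$$

Indeed, reduction modulo $\phi_1$ and $\phi_2$ shows that the map $(h,r_1,r_2)\mapsto g$ is injective, and the dimensions agree.

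If $g$ is supported in $M$, then $h\in V(J)$ with $J=M\setminus\{1,\dots,p\}$. The vector $r_2$ corresponds bijectively to the residue of $g$ modulo $\phi_2$. Let $R(M)$ be the space of the $r_2$ arising from $g$ supported in $M$. It is nonrandom and does not depend on $N$. We have $R(\{1,\dots,p\})=\mathbb R^{p_2}$, and (S) says that $R(M_0)=\mathbb R^{p_2}$.

Sample vectors are indexed by $P<t\le T$, and $u$ is the vector of errors. Let $\mathscr U,\mathscr X,\mathscr Y$ be the spaces of the vectors $(h'U_t)$, $(r_1'X_t)$ and $(r_2'Y_t)$. Let $\mathscr U(J)$ and $\mathscr Y(M)$ be the subspaces given by $h\in V(J)$ and $r_2\in R(M)$. For a subspace $\mathscr V$, let $Q(\mathscr V)$ be the squared norm of the projection of $u$ on it. Write $Q_T(M)$ for this quantity when the subspace is spanned by the lags in $M$.

**PROOF OF THEOREM 3.1.** By Lemma A.4(a), unit vectors of $\mathscr Y$ have a.s. bounded $\ell^1$ norm. Together with Lemma A.3(b), this shows that the cosines between any two of $\mathscr U,\mathscr X,\mathscr Y$ are $O(n^{-\varepsilon_0})$ a.s. So for vectors $v_1,v_2,v_3$ in these three spaces, uniformly,

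$$\|v_1+v_2+v_3\|^2=(1+O(n^{-\varepsilon_0}))\sum_i\|v_i\|^2.\tag{A.7}$$

Lemma A.4(a) also gives $Q(\mathscr Y)^{1/2}=O(\sum_i\varrho^i|u_{T-i}|)$. Hence $Q(\mathscr Y)$ is bounded in probability, and is a.s. $o(T^\eta)$ for every $\eta>0$.

By (A.6), the lags in $M$ span a subspace of $\mathscr U(J)+\mathscr X+\mathscr Y(M)$, where $J=M\setminus\{1,\dots,p\}$. By (A.7) and the Cauchy–Schwarz inequality,
$$Q_T(M)\le(1+O(n^{-\varepsilon_0}))\big[Q(\mathscr U(J))+Q(\mathscr X)+Q(\mathscr Y(M))\big].$$
Lemmas A.2 and A.3(a) now show that for every $\varepsilon>0$, eventually and for all $M$,

$$Q_T(M)\le Q(\mathscr Y(M))+\big[\gamma\kappa^+|J|+\varepsilon(|J|+1)\big]\log T.\tag{A.8}$$

In particular $\max_MQ_T(M)=o(T)$ a.s. Also $\|u\|^2/T\to1$ a.s. Combining (A.8) with Lemma A.4(b), we get

$$Q_T(M)=Q(\mathscr Y(M))+o(\log T)\quad\text{a.s., for }M\subseteq\{1,\dots,p\}.\tag{A.9}$$

Suppose that $M$ omits some $j\in M_0$. Its residual vector is $u+v$, where $v_t=g(B)y_t$, $g$ is supported in $\{1,\dots,P\}$ and $g_j=\beta_j$. Since $j\le p\le N$, (A.6) gives $|\beta_j|\le C(\|h\|+\|r_2\|)$. By (A.7) and Lemmas A.1 and A.4(a), eventually $\|v\|^2\ge C^{-1}T$ for all such $M$. Moreover $|u'v|\le o(T^{1/2})\|v\|$ uniformly.

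It follows that $\|u+v\|^2\ge\|u\|^2+C^{-1}T$, whereas the residual sum of squares of $M_0$ is at most $\|u\|^2$. Since $C(T)/T\to0$, eventually $\hat M_T\supseteq M_0$.

For $M\supseteq M_0$ the residual sum of squares is $\|u\|^2-Q_T(M)$. Thus a.s., uniformly in these $M$,

$$T\log\frac{\hat\sigma_T^2(M_0)}{\hat\sigma_T^2(M)}=(1+o(1))\big[Q_T(M)-Q_T(M_0)\big].\tag{A.10}$$

Put $\Delta_T=Q(\mathscr Y)-Q(\mathscr Y(M_0))$. By (A.8) and (A.9), for every $\varepsilon>0$, eventually and for all $M\supsetneq M_0$,

$$Q_T(M)-Q_T(M_0)\le\Delta_T+(\gamma\kappa^++\varepsilon)\,|M\setminus M_0|\log T.\tag{A.11}$$

The variable $\Delta_T$ is bounded in probability, and it vanishes under (S). Both assertions follow. □

**PROOF OF THEOREM 3.2.** The hypothesis implies $\gamma>0$. Choose $\kappa<\kappa^-$ with $c<\gamma\kappa$. For the second assertion choose moreover $\kappa<2/w$. Put $N=P-p$ and $\xi=T^{-1/2}\sum_{t=P+1}^TU_tu_t$. We work along the sequence supplied by Lemma 2.3.

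Fix $\varepsilon>0$ and an integer $s$, and divide the vectors of that lemma into $s$ groups of nearly equal size. By Lemma A.5, with probability tending to one each group contains a vector whose inner product with $\xi$ is at least $(1-\varepsilon)(\kappa m\log N)^{1/2}$. Let $h$ be the sum of these $s$ vectors. Then $\|h\|^2=s+o(1)$.

The vector $(h'U_t)$ lies in the span of a set of lags $M\supseteq M_0$ with $|M|\le sm+2p$. By Lemma A.1, with probability tending to one,
$$Q_T(M)\ge\frac{T(h'\xi)^2}{\sum_t(h'U_t)^2}\ge(1-3\varepsilon)\,sm\,\gamma\kappa\log T.$$
By (A.9), $Q_T(M_0)/\log T\to0$ in probability. For small $\varepsilon$ and large $s$ we have $(1-3\varepsilon)sm\gamma\kappa>c(sm+2p)$. By (A.10), the criterion is then smaller at $M$ than at $M_0$ with probability tending to one. □

**PROOF OF THEOREM 3.4.** Since (S) fails, there is $j\le p$ such that $M=M_0\cup\{j\}$ satisfies $\dim R(M)=\dim R(M_0)+1$. Put $l=\lceil(\log T)^2\rceil$. By (A.9) and Lemma A.4(c),
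$$Q_T(M)-Q_T(M_0)=D_T^2+o(\log T)\quad\text{a.s.},\qquad D_T=\sum_{i<l}v_{T,i}u_{T-i},$$
where $v_T$ is an $\mathscr F_{T-l}$-measurable unit vector with a.s. bounded $\ell^1$ norm.

Along $T_i=\lfloor i(\log i)^3\rfloor$ the intervals $(T-l,T]$ are disjoint for large $i$. By Lévy's conditional Borel–Cantelli lemma, $D_{T_i}^2>s\log T_i$ occurs infinitely often whenever the conditional probabilities of these events, given $\mathscr F_{T_i-l}$, have an infinite sum.

(a) Conditionally, $D_T$ is standard normal. The probabilities are $i^{-s/2+o(1)}$, and their sum diverges for $s<2$. By (A.10), $M$ is preferred to $M_0$ infinitely often if $c<2$.

On the other hand, Lemma A.4(c) shows that $\Delta_T$ differs by $o(1)$ a.s. from a chi-square variable with at most $p$ degrees of freedom. The Borel–Cantelli lemma gives $\limsup\Delta_T/\log T\le2$ a.s. Strong consistency for $c>2+\gamma\kappa^+$ follows from (A.10) and (A.11).

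(b) We have $\|v_T\|_\infty\ge1/\|v_T\|_1$. Separate the term of $D_T$ with the largest coefficient. By Chebyshev's inequality, the remaining sum has modulus at most 2 with conditional probability at least $3/4$. With $\bar F(x)=\Pr(|u_{p+1}|>x)$, this gives
$$\Pr(|D_T|>x\mid\mathscr F_{T-l})\ge\tfrac34\bar F\big(\|v_T\|_1(x+2)\big).$$
The hypothesis implies $\sum_i\bar F(C\sqrt{\log i})=\infty$ for every $C$. Hence $\limsup D_T^2/\log T=\infty$ a.s., and (A.10) completes the proof. □

**LEMMA A.1.** *Let $p\le N\le n$. Both for $v_t=1$ and for $v_t=u_t^2$,*
$$\max_{s\le n}\Big\|\sum_{t=1}^sv_tU_tU_t'-sI\Big\|\prec(nN)^{1/2}.$$

**PROOF.** Consider a block of at most $N+p$ consecutive times. By Parseval's identity, the norm of $\sum U_tU_t'$ over the block is at most $\max_\theta|\sum u_te^{i\theta t}|^2$, where the last sum runs over the $O(N)$ errors involved. Up to a constant factor this maximum is attained on a grid of $O(N)$ points, so it is $\prec N$ by Rosenthal's inequality. Since $\max_{t\le n}u_t^2\prec1$, each block sum of $v_tU_tU_t'$ has norm $\prec N$.

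Discard the first $N+p$ times and divide the rest into blocks of length $N$, the last possibly shorter. The remaining summands have mean $I$. The even-numbered blocks are independent, and so are the odd-numbered ones. Truncating each block sum at norm $n^\eta N$ changes its mean by less than any power of $n$.

Now apply the matrix Hoeffding inequality [Tropp (2012), Theorem 1.3]: a sum of $l$ independent centered symmetric $N\times N$ matrices of norm at most $R$ has norm above $x$ with probability at most $2N\exp(-x^2/(8lR^2))$. □

We shall also use the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ of Delyon (2009). For predictable $f_t$ it shows that $\exp\sum[f_tu_t-f_t^2(u_t^2+2)/6]$ is a supermartingale. Hence, for $s_0\ge p$ and $x>0$,

$$\Pr\Big(\sup_s\sum_{t=s_0+1}^s\big[f_tu_t-f_t^2(u_t^2+2)/6\big]>x\Big)\le e^{-x}.\tag{A.12}$$

**LEMMA A.2.** *For every $\varepsilon>0$, eventually and for all $J$,*
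$$Q(\mathscr U(J))\le\big[\gamma\kappa^+|J|+\varepsilon(|J|+1)\big]\log T.$$

**PROOF.** Let $E$ be the overwhelming event that both maxima in Lemma A.1 are at most $n^{1-\varepsilon_0}$. Apply (A.12) to the optimal multiple of $h'U_t$. For fixed $h$ and $p\le s_0\le s_1\le n$ this gives

$$\Pr\Big(E,\ \max_{s_0\le s\le s_1}\sum_{t=s_0+1}^sh'U_tu_t>\|h\|\big[2x(s_1-s_0+2n^{1-\varepsilon_0})\big]^{1/2}\Big)\le e^{-x}.\tag{A.13}$$

Put $\xi=n^{-1/2}\sum_{t=P+1}^TU_tu_t$. On $E$, and for $|J|=m$, we have $Q(\mathscr U(J))\le(1+o(1))\sup_{h\in S_m}(h'\xi)^2$. By Burkholder's inequality $\|\xi\|\prec N^{1/2}$. We may therefore replace $S_m$ by an $n^{-1}$-net $F_m\subseteq S_m$. Covering each $V(J)$ separately, we can take $\log|F_m|\le C(m+1)\log n$.

Fix $0<\delta<1$. For large $n$ and all $m\ge0$, Lemma 2.2 provides a $\delta$-net $G_m\subseteq S_m$ with
$$\log|G_m|\le\big[\gamma\kappa^+m/2+\delta(m+1)\big]\log n.$$
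For $m=0$ this follows from $\dim V(\emptyset)\le p$.

For $h\in F_m$ choose $h^*\in G_m$ within distance $\delta$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ collects the times in $(N,T]$ and $\xi_2$ those in $(P,N]$. Then
$$h'\xi={h^*}'\xi_1+(h-h^*)'\xi_1+h'\xi_2.$$

Apply (A.13) to each term. Take $x$ equal to $\delta(m+1)\log n$ plus the logarithm of the number of cases. These numbers are $|G_m|$, $|F_m|$ and $n|F_m|$, where the factor $n$ accounts for the possible values of $P$. Outside an event of probability $O(n^{-\delta})$, for all $m$ and all $T$ in the block, the three terms are at most
$$(1+o(1))\big\{[\gamma\kappa^+m+4\delta(m+1)]\log n\big\}^{1/2},\qquad C\delta\{(m+1)\log n\}^{1/2},\qquad o(1)\{(m+1)\log n\}^{1/2}.$$
Here $C$ does not depend on $\delta$. The exceptional probabilities are summable over the blocks, and $\delta$ is arbitrary. □

**LEMMA A.3.** (a) *$Q(\mathscr X)=o(\log T)$ a.s.*

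(b) *Eventually, all unit vectors $v_1\in\mathscr U$ and $v_2\in\mathscr X$ satisfy*
$$\max\{|v_1'v_2|,\ \|v_1\|_\infty,\ \|v_2\|_\infty\}\le n^{-\varepsilon_0}.$$

**PROOF.** The bound on $\|v_1\|_\infty$ follows from Lemma A.1 and $\|U_t\|\prec N^{1/2}$. For the rest we may assume $p_1\ge1$.

Let $\psi_i$ be the coefficients of $1/\phi_1$, with $\psi_i=0$ for $i<0$. Put $\Psi_i=(\psi_i,\dots,\psi_{i-p_1+1})'$ and $\Gamma_l=\sum_{0\le i<l}\Psi_i\Psi_i'$, which is positive definite for $l\ge p_1$. Then $X_t=\sum_{i\ge0}\Psi_iu_{t-N-1-i}$, and $X_t=0$ for $t\le N+1$. Define
$$\tilde X_t=(n\Gamma_n)^{-1/2}X_t,\qquad G_T=\sum_{t\le T}\tilde X_t\tilde X_t'.$$
For $t\le n$ every $L^s$ norm of $\tilde X_t$ is $O(n^{-1/2})$. Hence $\|G_T\|\prec1$. We next show that $\|G_T^{-1}\|\prec1$.

Write $\phi_1(z)=\prod(1-\alpha z)$ with $|\alpha|\le1$. For each $s$ this polynomial divides $\prod(1-\alpha^sz^s)$, whose coefficients are bounded by $2^p$. So for $i\ge p_1s$, the vector $\Psi_i$ is a combination of $\Psi_{i-s},\dots,\Psi_{i-p_1s}$ with bounded coefficients. Taking $s=\lfloor l/p_1\rfloor$ gives $\Gamma_{l+s}\le C\Gamma_l$. By iteration,
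$$\Gamma_n\le C(n/l)^C\,\Gamma_l\qquad(2p_1\le l\le n).$$

We now use a small-ball argument of the kind employed by Simchowitz et al. (2018). Take $l=\lfloor n^{1-\eta}\rfloor$, a vector $v$, and $n/4\le t\le n/2$. Given $\mathscr F_{t-N-1-l}$, the variable $v'X_t$ has second moment at least $v'\Gamma_lv$. Its conditional fourth moment is at most $C$ times the square of its conditional second moment. By the Paley–Zygmund inequality, $(v'X_t)^2\ge v'\Gamma_lv/2$ with conditional probability at least $C^{-1}$.

Apply Azuma's inequality to the indicators of these events along each residue class modulo $l$. Outside an event of probability $n\exp(-n^\eta/C)$,
$$\sum_{t\le n/2}(v'X_t)^2\ge C^{-1}n\,v'\Gamma_lv\ge C^{-1}n^{1-C\eta}\,v'\Gamma_nv.$$
A union bound over an $n^{-1}$-net in the normalized coordinates, together with $\|G_T\|\prec1$, gives $\|G_T^{-1}\|\prec1$ for $T\ge n/2$.

Since $\tilde X_t$ is $\mathscr F_{t-N-1}$-measurable, Burkholder's inequality yields
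$$\Big\|\sum_{t\le T}\tilde X_tu_{t-j}\Big\|\prec1\quad(0\le j\le N),\qquad\Big\|\sum_{t\le T}\tilde X_t\tilde X_t'(u_t^2-1)\Big\|\prec n^{-1/2}.$$
The at most $p$ terms with a constant error are negligible here. It follows that $|v_1'v_2|\prec(N/n)^{1/2}$ and $\|v_2\|_\infty\prec n^{-1/2}$, uniformly over the unit vectors. This proves (b).

For (a), put $H_T=\sum_{t\le T}\tilde X_tu_t$. With overwhelming probability, $\sum_{t\le T}(v'\tilde X_t)^2(u_t^2+2)/6\le v'G_Tv$ for all $v$ and all $T$ in the block. Apply (A.12) with $f_t=v'\tilde X_t$ to the $O(n^{2p\eta})$ points $v\in n^{-\eta}\mathbb Z^{p_1}$ of norm at most $n^\eta$. Outside an event of probability $O(n^{-\eta})$, all of them satisfy
$$v'H_T-v'G_Tv\le(2p+1)\eta\log n$$
throughout the block.

The left side equals $Q(\mathscr X)/4-(v-v^*)'G_T(v-v^*)$, where $v^*=G_T^{-1}H_T/2$ has norm $\prec1$. At the grid point nearest to $v^*$ the quadratic term is $o(1)$. Thus $Q(\mathscr X)\le4(2p+1)\eta\log n+1$ eventually, and $\eta$ is arbitrary. □

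**LEMMA A.4.** *There is $\varrho<1$ such that the following statements hold almost surely.*

(a) *Uniformly over unit vectors $v=(r'Y_t)\in\mathscr Y$ and over $0\le i<T-P$, we have $v_{T-i}=O(\varrho^i)$ and $\|r\|=O(\varrho^T)$.*

(b) *For $M\subseteq\{1,\dots,p\}$, we have $Q_T(M)\ge Q(\mathscr Y(M))-o(1)$.*

(c) *Let $M\subseteq M'\subseteq\{1,\dots,p\}$, $s=\dim R(M')-\dim R(M)$ and $l=\lceil(\log T)^2\rceil$. Then*
$$Q(\mathscr Y(M'))-Q(\mathscr Y(M))=\sum_{j=1}^s\Big(\sum_{0\le i<l}v_{ji}u_{T-i}\Big)^2+o(1),$$
*where $v_1,\dots,v_s\in\mathbb R^l$ are orthonormal and $\mathscr F_{T-l}$-measurable, with $\ell^1$ norms $O(1)$.*

**PROOF.** We may assume $p_2\ge1$. Let $A$ be the companion matrix of $\phi_2$, so that $Y_{t+1}=AY_t+(u_t,0,\dots,0)'$. Choose $\varrho<1$ larger than the spectral radius of $A^{-1}$. Then $Z_t=A^{-t}Y_t$ converges a.s. to a limit $Z$, with $Z_t-Z=O(\varrho^t)$.

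Theorem 2 of Lai and Wei (1983) states that $\sum_{i\ge0}A^{-i}ZZ'(A^{-i})'$ is a.s. positive definite. It applies to purely explosive autoregressions whose errors are martingale differences with bounded conditional moments of some order above two and conditional variances bounded away from zero. Hence the map
$$\Lambda:\vartheta\mapsto(\vartheta'A^{-i}Z)_{i\ge0}\in\ell^2$$
is a.s. injective.

Index the sample backward by $i=T-t$. The vector $(r'Y_t)$ becomes
$$\Lambda_T\vartheta=(\vartheta'A^{-i}Z_{T-i})_{0\le i<T-P},\qquad\vartheta=(A')^Tr,$$
where the exponent $T$ denotes a power. Since $\Lambda_T\to\Lambda$ in norm, unit vectors correspond to bounded $\vartheta$. This proves (a).

For (b), take a unit vector $(r'Y_t)$ with $r\in R(M)$. Choose $g$ supported in $M$ with $r_2=r$ in (A.6) and $\|g\|\le C\|r\|$. Then $g-\phi_1r$ is $\phi_2$ times a polynomial of degree at most $p$ with coefficients $O(\varrho^T)$. Since $x_t$ grows at most polynomially a.s., the vector $(g(B)y_t)$ is exponentially close to $(r'Y_t)$. As $\|u\|^2=O(T)$, (b) follows.

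For (c), define $\tilde\Lambda_T\vartheta=(\vartheta'A^{-i}Z_{T-l})_{0\le i<l}$. This map is $\mathscr F_{T-l}$-measurable. Both $\Lambda_T$ and $\tilde\Lambda_T$ are within $O(\varrho^l)$ of the injective map $\Lambda$. Hence the projections on the two images of any subspace differ by $O(\varrho^l)$, uniformly in the subspace.

Apply this to $(A')^TR(M)$ and $(A')^TR(M')$, noting that $T\varrho^l\to0$. Take for $v_1,\dots,v_s$ an orthonormal basis of the orthogonal complement of the first image under $\tilde\Lambda_T$ within the second. Their coordinates are $O(\varrho^i)$, as in (a). For the a.s. finitely many $T$ at which $\tilde\Lambda_T$ is not injective, use coordinate vectors. □

**LEMMA A.5.** *Let $N=P-p$ and $\xi=T^{-1/2}\sum_{t=P+1}^TU_tu_t$. Along a sequence of values of $T$, let $h_1,\dots,h_L\in\mathbb R^N$ be nonrandom unit vectors with $L\to\infty$, $L\le T$ and $\max_{i\ne j}|h_i'h_j|\to0$. Then for every $\varepsilon>0$,*
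$$\Pr\Big(\max_jh_j'\xi\ge(1-\varepsilon)\sqrt{2\log L}\Big)\to1.$$

**PROOF.** We combine the martingale form of Lindeberg's method [cf. Bolthausen (1982)] with a smooth maximum [cf. Chatterjee (2005)].

For $t>P$, put $v_t=((1+\varepsilon)T)^{-1/2}U_t$ as long as $\sum_{P<s\le t}U_sU_s'\le(1+\varepsilon)TI$, and put $v_t=0$ afterwards. The matrix $\Sigma_t=I-\sum_{P<s\le t}v_sv_s'$ is nonnegative definite and $\mathscr F_{t-1}$-measurable. Let $\zeta\in\mathbb R^N$ and $\zeta_0\in\mathbb R$ be standard normal, independent of each other and of the errors. Define
$$\Xi_t=\sum_{P<s\le t}v_su_s+\Sigma_t^{1/2}\zeta,\qquad\text{so that }\Xi_P=\zeta.$$

Put $x_0=(1-\varepsilon)\sqrt{2\log L}$. The function $(\log L)^{-1}\log\sum_j\exp(h_j'x\log L)$ lies between $\max_jh_j'x$ and $\max_jh_j'x+1$. Composing it with a smooth step function gives $f:\mathbb R^N\to[0,1]$ with the following properties:

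- $f(x)=0$ if $\max_jh_j'x\le x_0$;
- $f(x)=1$ if $\max_jh_j'x\ge x_0+2$;
- the third derivative of $f$ in direction $v$ is at most $C(\log L)^2\max_j|h_j'v|^3$ in modulus.

Given $\mathscr F_{t-1}$, the vector $\Sigma_{t-1}^{1/2}\zeta$ has the same distribution as $v_t\zeta_0+\Sigma_t^{1/2}\zeta$. The first two moments of $u_t$ and $\zeta_0$ agree. Taylor's formula and Rosenthal's inequality therefore give
$$|Ef(\Xi_t)-Ef(\Xi_{t-1})|\le C(\log L)^2E\max_j|h_j'v_t|^3=O(T^{-5/4}).$$
Thus $Ef(\Xi_T)=Ef(\zeta)+o(1)$. Slepian's comparison with equicorrelated normal variables shows that $Ef(\zeta)\to1$. So $\max_jh_j'\Xi_T>x_0$ with probability tending to one.

By Lemma A.1, with probability tending to one no $v_t$ has been set to zero and $\Sigma_T\le2\varepsilon I$. On this event $\Xi_T=(1+\varepsilon)^{-1/2}\xi+\Sigma_T^{1/2}\zeta$. A conditional union bound gives $\max_j|h_j'\Sigma_T^{1/2}\zeta|\le3\sqrt{\varepsilon\log L}$ with probability tending to one. Since $\varepsilon$ is arbitrary, the lemma follows. □
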